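# Measure Twice, Cut Once: Removing Protected Attributes with a Single Projection that Is Near-Optimal on Every Input

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection methods remove a protected attribute by forcing linear classifiers to misclassify many points. Tukey Median Projection (TMP) is nearly optimal for this task in the worst case. We show that on individual inputs in $\mathbb R^d$ it can miss the optimum by a factor approaching $d+1$. We introduce Cutting Plane Projection (CPP), which trains polynomially many classifiers and then projects once. With optimal classifiers, CPP (1) retains the guarantee of TMP, (2) attains the exact worst-case optimum, and (3) forces, on every input and for every $k$, at least a $1/(k+1)$ fraction of the misclassifications forced by the best $k$ projections. In particular, it is within a factor 2 of the best single projection. We also prove that beating the factor $k+1$ is $\Sigma_2^p$-hard, even with any fixed number of additional projections.

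## 1 Introduction

Word embeddings often encode attributes, such as gender, that a downstream system should not use. A common remedy is to project the embedding so that a linear classifier has trouble recovering the attribute. Each projection discards a dimension, so one would like to achieve as much as possible with just one.

Haghighatkhah et al. (2022) proved a guarantee for this setting. Consider two classes in $\mathbb R^d$, the smaller of which has $m$ points. Their **Tukey Median Projection [TMP]** forces at least $\lceil m/(d+1)\rceil$ misclassifications. They also gave inputs on which no single projection forces more than $\lceil m/d\rceil$.

This leaves a small gap in the worst case and a much larger one on other inputs. For $d=300$ the guarantee covers about 0.3% of one class, even if some projection would hide the attribute almost completely. It also gives no dimension-free comparison with methods that project several times.

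We address both gaps with **Cutting Plane Projection [CPP]**. The method repeatedly trains a classifier on a tentative projection and uses the result to rule out candidate directions. It runs in polynomial time apart from this training. If the trained classifiers are optimal, then:

1. CPP forces at least $\lceil m/d\rceil$ misclassifications, which is exactly the worst-case optimum.
2. On every input, CPP is within a factor $2$ of the best single projection and within a factor $k+1$ of the best $k$ projections. For TMP both factors are $d+1$.
3. These factors are best possible for polynomial-time algorithms with an NP oracle, unless the polynomial hierarchy collapses.

An NP oracle suffices to train optimal classifiers. It is a natural resource in a comparison with TMP, whose objective, the Tukey depth, is NP-hard to evaluate. With any other learner, such as an SVM, the bounds in the first two items hold for the classifier which that learner returns.

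## 2 Related Work

Iterative Nullspace Projection (INLP; Ravfogel et al., 2020) trains a sequence of classifiers and projects along each of them. Ravfogel et al. (2022) treat concept removal as a minimax game, and Belrose et al. (2023) solve it in closed form for convex losses. The number of misclassifications is not convex, and we know of no earlier dimension-free approximation guarantee for it.

Haghighatkhah et al. (2021) observe that a projection destroys separability exactly when a line in its direction meets the convex hulls of both classes. They also connect projections to Helly-type theorems. We apply their observation to subsets of the data.

The center transversal theorem (Živaljević and Vrećica, 1990; Dol'nikov, 1992) already implies that a direction forcing $\lceil m/d\rceil$ misclassifications *exists*. Our contributions are the algorithm, the guarantees on individual inputs, and the matching hardness result. Our analysis uses classical Helly theorems for cones (see Horn, 1949; Karlin and Shapley, 1950), which we reprove in the form we need.

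Computing Tukey depth and training an optimal linear classifier are NP-hard (Johnson and Preparata, 1978). Building on Cherapanamjeri (2024), Dutta and Dutta (2026) find a point of depth $n/(2(d+1))$ among $n$ points with polynomially many arithmetic operations. Using such points in TMP forces $m/(2(d+1))$ misclassifications without an oracle, which is again a worst-case bound.

Our hardness proof borrows three ideas. Umans (1999) used disperser-like encodings to create gaps for $\Sigma_2^p$ problems. Bhattiprolu et al. (2024) test whether a matrix has rank one through the sparsity of an encoding. Arora et al. (1997) amplify gaps for linear systems by composing them with themselves.

## 3 Projection Methods

The input $P$ consists of two nonempty finite multisets $P^-$ and $P^+$ in $\mathbb R^d$, and $m=\min(|P^-|,|P^+|)$. A linear classifier $(u,b)$ is correct on $p\in P^+$ if $u\cdot p+b>0$, and on $p\in P^-$ if $u\cdot p+b<0$. All other points are misclassified.

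Projecting along an orthonormal basis of a subspace $F$ leaves exactly the classifiers with $u\perp F$. Let $M(F)$ be the smallest number of misclassifications of such a classifier, and write $M(w)$ if $F$ is spanned by $w$. The best that $k$ projections can achieve is
$$M_k=\max_{\dim F\le k}M(F),\qquad\text{so that}\qquad M_1\le M_2\le\dots\le M_d=m.$$
Any linear map leaves the classifiers orthogonal to its kernel. Hence $M_k$ also bounds the effect of $k$ INLP iterations, or of any linear map of rank at least $d-k$.

This section and the next describe the results. The appendices contain the formal theorems with complete proofs.

### 3.1 Tukey Median Projection (TMP)

The *Tukey depth* of a point $q$ in a class is the fewest points of that class in a closed halfspace containing $q$. A *Tukey median* maximizes this depth. TMP projects along $\tau^+-\tau^-$, where $\tau^\pm$ is a Tukey median of $P^\pm$. This forces at least as many misclassifications as the smaller of the two depths.

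**Analysis.** TMP summarizes each class without looking at the other. Suppose both classes are spread evenly over the vertices of two translates of a simplex. Projecting along the translation makes them identical. Yet one extra point can pull a Tukey median to any vertex. Theorem 1 uses this to construct inputs with $M_1\ge m-1$ on which TMP forces only $\lceil m/(d+1)\rceil$ misclassifications.

### 3.2 Cutting Plane Projection (CPP)

A *probe* is any procedure that receives a vector $w\ne0$ and returns a classifier with $u\perp w$, for example by training an SVM on the projected points. A probe is *optimal* if its classifier always makes $M(w)$ misclassifications.

For $S\subseteq P$ write $S^\pm=S\cap P^\pm$ and define
$$C(S)=\operatorname{cone}\{p-p' : p\in S^+,\ p'\in S^-\}.$$
If $S^+$ or $S^-$ is empty, then $C(S)=\{0\}$. CPP searches a nonzero subspace $W$ of allowed directions, where $W=\mathbb R^d$ unless stated otherwise.

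1. Set $C\leftarrow W$.
2. While $C\neq\{0\}$, perform a *round*: choose a nonzero $w\in C$, call the probe on $w$, let $S$ be the set of correctly classified points, and set $C\leftarrow C\cap C(S)$.
3. Return the vector $w$ of a round with the most misclassifications.

**Analysis.** Suppose that every round has at most $t$ misclassifications. Then any $k+1$ of the classifiers are simultaneously correct on all but $(k+1)t$ points. If a $k$-dimensional subspace $F$ forces more misclassifications than that, their $k+1$ cones share a direction in $F$. By Helly's theorem all cones then share a direction, so the loop cannot have ended. Hence $t\ge M_k/(k+1)$, although the method knows neither $k$ nor $F$.

For $F=W$ we can save one more classifier, because the negative of the last candidate lies in none of the cones. This gives $t\ge m/d$. Choosing candidates with the ellipsoid method keeps the number of rounds polynomial (Theorem 2).

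## 4 Multiple Projections

**What more projections can achieve.** Running CPP inside an optimal $k$-dimensional subspace shows that $M_k\le kM_1$ on every input. This inequality is tight for every $k\le d$ (Corollary 1).

**What an algorithm can find.** The best single projection is thus within a factor $k$ of $M_k$, while CPP guarantees $k+1$. This difference cannot be avoided. For fixed $K\ge k$, it is $\Sigma_2^p$-hard to tell whether $k$ projections can force $(k+1)t$ misclassifications or even $K$ projections force at most $(1+\varepsilon)t$ (Theorem 3).

**Summary.** Table 1 compares the two methods.

| Guarantee | TMP | CPP | Can CPP be improved? |
|---|---|---|---|
| Worst case | $\lceil m/(d+1)\rceil$ | $\lceil m/d\rceil$ | No |
| Against the best projection | $M_1/(d+1)$ | $M_1/2$ | $\Sigma_2^p$-hard |
| Against the best $k$ projections | $M_k/(d+1)$ | $M_k/(k+1)$ | $\Sigma_2^p$-hard |

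*Table 1: Misclassifications forced by a single projection. CPP uses an optimal probe.*

## 5 Conclusion

We asked how good a single projection can be on the input at hand. Using trained classifiers as cutting planes lowers the approximation factor from $d+1$ to $2$ and attains the exact worst-case optimum. The same direction is within a factor $k+1$ of any $k$ projections, and a fixed number of extra projections does not make a better factor easier to achieve.

## 6 Limitations

**Strength of the probe.** The full guarantee against all linear classifiers needs an optimal probe. A probe within a factor $\rho$ of optimal weakens it by $\rho$. For an arbitrary probe, our bounds concern only the classifier it returned.

**No experiments.** We count misclassifications on the given points, and we have not tested CPP on real embeddings.

**Scope.** We treat binary attributes and linear classifiers. Our hard instances use repeated points, and $k$ and $K$ are constants in Theorem 3.

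## 7 Ethics

A near-optimal projection can still leave an attribute easy to predict, since the optimum itself may be small. Our results should therefore not be read as certifying that an embedding is unbiased. Two classes are also an inadequate model of many protected attributes, including gender.

## A Tukey Median Projection

**Theorem 1.** *For all $d\ge2$ and $r\ge1$ there are two classes of size $m=(d+1)r+1$ in $\mathbb R^d$, with unique Tukey medians $\tau^\pm$, such that $M_1\ge m-1$ and $M(\tau^+-\tau^-)\le\lceil m/(d+1)\rceil$.*

*Proof.* Let $Q$ contain $r$ copies of each of $0,e_1,\dots,e_d$. Let $P^-$ be $Q$ with an extra copy of $e_1$. Let $P^+$ be $Q+2e_2$ with an extra copy of $2e_2$. Projecting along $e_2$ creates $m-1$ disjoint pairs of coinciding points with opposite labels. Hence $M_1\ge m-1$.

In each class, the vertex with $r+1$ copies has depth $r+1$. Any other point has a nonzero barycentric coordinate at some other vertex. Thresholding this coordinate gives a closed halfspace that contains the point and at most $r$ points of the class. Thus $\tau^-=e_1$ and $\tau^+=2e_2$.

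The vector $u=(2,1,\dots,1)$ is orthogonal to $\tau^+-\tau^-$. The classifier $(u,-3/2)$ misclassifies only the $r+1=\lceil m/(d+1)\rceil$ copies of $e_1$. ∎

## B Cutting Plane Projection

We begin with the Helly theorems for cones. A convex cone is *pointed* if it contains no line. Cones *meet* if they have a common nonzero vector.

**Lemma 1.** *A finite family of pointed convex cones in a space $F$ of dimension $k\ge1$ meets if either*

*(a) every $k+1$ or fewer of the cones meet, or*

*(b) every $k$ or fewer of the cones meet and their union is not $F$.*

*Proof.* Suppose not, and let $C_1,\dots,C_s$ be a minimal subfamily that does not meet. Then $s\ge k+2$ in case (a) and $s\ge k+1$ in case (b). By minimality there are vectors $x_i\ne0$ with $x_i\in C_l$ for all $l\ne i$.

Consider a dependence $\sum_i c_ix_i=0$ with $c\ne0$, signed so that $A=\{i:c_i>0\}$ is nonempty. Suppose that $A\neq\{1,\dots,s\}$, and put
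$$x=\sum_{i\in A}c_ix_i=\sum_{i\notin A}|c_i|x_i .$$
The first sum shows that $x\in C_l$ for $l\notin A$, and that $x\neq0$ because such a $C_l$ is pointed. The second shows that $x\in C_l$ for $l\in A$. This is a contradiction.

Hence every nonzero dependence has all entries positive or all entries negative. A two-dimensional space of dependences would contain a nonzero one with a zero entry. So this space has dimension at most one, and $s\le k+1$. This settles (a).

In case (b) we get $s=k+1$, the $x_i$ span $F$, and they have a dependence $c$ with positive entries. Take any $y=\sum_i a_ix_i\in F$ and subtract $\min_i(a_i/c_i)\,c$ from the coefficient vector. The coefficients become nonnegative and one of them, say the $l$th, becomes zero. Then $y\in C_l$. So the cones cover $F$, a contradiction. ∎

**Lemma 2.** *Suppose that some classifier is correct on all of $S\subseteq P$, and that $|P\setminus S|<M(F)$. Then $C(S)\cap F\ne\{0\}$.*

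*Proof.* Since $M(F)\le m$, both $S^+$ and $S^-$ are nonempty. If their convex hulls were disjoint after projecting along $F$, a classifier with $u\perp F$ would be correct on $S$. This contradicts the definition of $M(F)$. So there are $x^\pm\in\operatorname{conv}S^\pm$ with $x^+-x^-\in F$. This difference lies in $C(S)$. It is nonzero because the two hulls are disjoint before projection. ∎

The two lemmas give our main theorem.

**Theorem 2.** *Run CPP in a subspace $W$ with any probe. The method terminates, and the number $t$ of misclassifications in the returned round satisfies:*

*(a) $t\ge M(F)/(\dim F+1)$ for every nonzero subspace $F\subseteq W$;*

*(b) $t\ge M(W)/\dim W$.*

*If $W=\mathbb R^d$, and $\delta^\pm$ is the depth of a Tukey median of $P^\pm$, then*
$$t\ \ge\ \max\left\{\min(\delta^-,\delta^+),\ \left\lceil\frac md\right\rceil,\ \max_{k\ge1}\left\lceil\frac{M_k}{k+1}\right\rceil\right\}.$$
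*For $W=\mathbb R^d$ and rational input, CPP can be implemented in deterministic polynomial time with polynomially many calls to the probe. With an optimal probe, the returned vector $w$ has $M(w)=t$.*

*Proof.* Let $w_i$, $u_i$ and $S_i$ be the candidate, the classifier normal and the correctly classified set of round $i$. Write $C_i=C(S_i)$. Every generator of $C_i$ has positive inner product with $u_i$, so
$$u_i\cdot x>0\quad\text{for all }x\in C_i\setminus\{0\}.\tag{1}$$
Thus $C_i$ is pointed and $w_i\notin C_i$. Since $w_i$ lies in all earlier cones, no set $S_i$ occurs twice. Hence the loop ends after some round $j$, with $W\cap C_1\cap\dots\cap C_j=\{0\}$.

Consider any $s\ge1$ rounds, and let $S$ be the intersection of their sets $S_i$. Then $|P\setminus S|\le st$, and $C(S)$ lies in each of their cones. By Lemma 2,
$$\text{if } st<M(F),\text{ then every } s\text{ or fewer of the cones } C_i\cap F\text{ meet.}\tag{2}$$

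*Part (a).* If $(\dim F+1)t<M(F)$, then (2) and Lemma 1(a) show that all cones $C_i\cap F$ meet. As $F\subseteq W$, this contradicts termination.

*Part (b).* By (1) we have $u_i\cdot w_j>0$ for $i<j$, and $u_j\cdot w_j=0$. Again by (1), the vector $-w_j\in W$ lies in none of the cones. If $t\dim W<M(W)$, then (2) and Lemma 1(b) show that all cones $C_i\cap W$ meet. This also contradicts termination.

*The case $W=\mathbb R^d$.* The last two bounds follow from (a), (b) and $M(\mathbb R^d)=m$. Suppose that $t<\min(\delta^-,\delta^+)$. Then $\tau^+\in\operatorname{conv}S_i^+$ for every $i$, since otherwise a closed halfspace containing $\tau^+$ would contain at most $t$ points of $P^+$. Likewise $\tau^-\in\operatorname{conv}S_i^-$. So $\tau^+-\tau^-$ is nonzero and lies in every $C_i$, a contradiction.

*Running time.* We use the following result (Grötschel et al., 1988, Theorem 6.4.1). Let a polyhedron in $\mathbb R^d$ be defined by rational inequalities of bit size at most $\varphi$. Given $\varphi$ and a separation oracle, one can find a point of the polyhedron, or report that it is empty, in oracle time polynomial in $d$ and $\varphi$. We may assume that the algorithm queries a point before returning it.

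Each $C(S)$ is generated by differences of input points, so it is defined by inequalities of polynomial bit size. For a query $w$, minimize $a\cdot w$ subject to $\|a\|_\infty\le1$ and $a\cdot x\ge0$ for all generators $x$. An optimal vertex either shows that $w\in C(S)$ or gives a separating inequality of polynomial bit size.

For each coordinate and each sign $\sigma\in\{-1,1\}$, let $H$ be the hyperplane on which that coordinate equals $\sigma$. We run the cited algorithm for $C\cap H$ and answer a query $w$ as follows.

- If $w\notin C\cap H$ for the current cone $C$, return a separating inequality.
- Otherwise perform a round with $w$, and return an inequality separating $w$ from the new cone $C(S)$.

The cone $C$ shrinks only finitely often, and all answers in a run are valid for its last value in that run. The run is therefore a legitimate execution on one fixed polyhedron, and it takes polynomial time. No query is accepted, so that polyhedron is empty. After all $2d$ runs, no vector of $C$ has a coordinate $\pm1$. Hence $C=\{0\}$. ∎

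**Corollary 1.** *Every input satisfies $M_k\le kM_1$, and for every $k\le d$ there are inputs with $M_k=kM_1>0$. Over all inputs with class sizes $n\ge m$, the minimum of $M_1$ is exactly $\lceil m/d\rceil$.*

*Proof.* Apply Theorem 2(b) with an optimal probe to a $k$-dimensional subspace $W$ attaining $M_k$. This gives $M_k\le kM_1$, and for $k=d$ it gives $M_1\ge\lceil m/d\rceil$.

For tightness we use a simplex construction like that of Haghighatkhah et al. (2022). Spread the $m$ points of $P^-$ as evenly as possible over $e_1,\dots,e_d$, and place all $n$ points of $P^+$ at the origin. Given $w$, choose an index $l$ at which $w$ is nonzero. There is a vector $u\perp w$ whose other coordinates all equal $-1$. The classifier $(u,1/2)$ can misclassify only the copies of $e_l$, so $M_1\le\lceil m/d\rceil$.

If $d$ divides $m$, projecting along $e_1,\dots,e_k$ moves $km/d$ points of $P^-$ to the origin. Then $M_k\ge km/d=kM_1$. ∎

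Whether $M(F)\le t$ holds for a rational subspace $F$ is a question in NP: guess the correctly classified set and solve a linear program. An NP oracle therefore lets us evaluate $M(F)$ and implement an optimal probe in polynomial time.

## C Hardness of Improving CPP

Fix integers $1\le k\le K$. We reduce from the $\Sigma_2^p$-complete problem of deciding a formula $\Phi=\exists\alpha\,\forall\beta\ \phi(\alpha,\beta)$. Lemma 3 turns $\Phi$ into an implicitly given polytope. Lemma 4 describes this polytope by linear inequalities. Lemma 5 turns linear inequalities into labeled points.

For a coloring $\chi\colon\{1,\dots,N\}\to\{0,\dots,k\}$ and a color $c$, define $w^c\in\mathbb R^N$ by $w^c_j=-k$ if $\chi(j)=c$, and $w^c_j=1$ otherwise. Note that $w^0+\dots+w^k=0$.

**Lemma 3.** *From $\Phi$ we can compute in polynomial time a 3-CNF formula $\psi$ and a rational linear map $T$ such that $Z=\{Tx: x\text{ satisfies }\psi\}\subset\mathbb R^N$ has the following properties.*

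*(a) If $\Phi$ is true, there is a coloring with $w^c\cdot z<1$ for all colors $c$ and all $z\in Z$.*

*(b) If $\Phi$ is false, then for every subspace $G\subseteq\mathbb R^N$ with $\dim G\le K$ there are an index $i$ and a convex combination $z$ of at most $K+1$ points of $Z$ with $e_i-z\perp G$.*

*Proof.* Let $q$ be a power of two with $k+1\le q<2(k+1)$, and let $\gamma=(16k+17)^{-K}$. We use the following result on Reed–Solomon codes concatenated with Hadamard codes (Guruswami and Sudan, 2000). For every fixed $\xi>0$ there is a polynomial-time encoding $\alpha\mapsto E(\alpha)\in\mathbb F_q^N$ such that, given any word, all $\alpha$ whose encodings agree with it in at least $(1/q+\xi)N$ positions can be listed in deterministic polynomial time. We take $\xi=\gamma/(2q^2)$.

Let $I$ be a set of $N_0=\lceil\gamma N\rceil$ positions. Call $\alpha$ *biased on $I$* if some symbol has frequency below $1/(2q)$ in the restriction of $E(\alpha)$ to $I$. In that case another symbol has frequency at least
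$$\frac{1-1/(2q)}{q-1}\ \ge\ \frac1q+\frac1{2q^2}$$
on $I$. Some symbol also fills at least a $1/q$ fraction of the remaining positions. So $E(\alpha)$ agrees in at least $(1/q+\xi)N$ positions with a word that is constant on $I$ and constant off $I$. There are at most $q^2$ such words, so we can list all $\alpha$ biased on $I$ in polynomial time.

Call $I$ *refuted* if every $\alpha$ biased on $I$ has some $\beta$ for which $\phi(\alpha,\beta)$ is false. These values of $\beta$ form a certificate that can be checked in polynomial time. Define
$$Z=\Big\{\pm\frac{e_j}{k+1}: 1\le j\le N\Big\}\ \cup\ \Big\{\frac{4}{3N_0}\mathbf 1_I : I\text{ is refuted}\Big\}.$$
Encode an element of $Z$ as $(x^1-x^2)/(k+1)+4x^3/(3N_0)$ with $x^1,x^2,x^3\in\{0,1\}^N$. Here either $x^3=0$ and $(x^1,x^2)$ has exactly one nonzero entry, or $x^1=x^2=0$ and $x^3$ indicates a refuted set. The Cook–Levin theorem expresses this condition by a 3-CNF formula $\psi$ with auxiliary variables. The encoding gives $T$.

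(a) Let $\alpha$ satisfy $\forall\beta\,\phi(\alpha,\beta)$. Then $\alpha$ is not biased on any refuted set. Obtain $\chi$ by applying a surjection $\mathbb F_q\to\{0,\dots,k\}$ to the symbols of $E(\alpha)$. On a refuted set $I$, each color has frequency at least $1/(2q)>1/(4(k+1))$. So the average of $w^c$ over $I$ is less than $3/4$. Together with $|w^c_j|\le k$, this gives $w^c\cdot z<1$ for all $z\in Z$.

(b) Now every set of size $N_0$ is refuted. Let $\Pi$ be the orthogonal projection onto $G$. By Carathéodory's theorem it suffices to find $i$ with $\Pi e_i\in\operatorname{conv}\Pi Z$.

Suppose there is no such $i$. Then for each $i$ there is $v^i\in G$ with $v^i_i>v^i\cdot z$ for all $z\in Z$. The points $\pm e_j/(k+1)$ show that $v^i_i>\|v^i\|_\infty/(k+1)$. After scaling, $v^i_i=1$ and $\|v^i\|_\infty<k+1$.

By the usual volume bound, the ball of radius $k+1$ in $(G,\|\cdot\|_\infty)$ can be covered by at most $(1+16(k+1))^K=1/\gamma$ balls of radius $1/8$. Hence there is a set $I$ of $N_0$ indices with $\|v^i-v^j\|_\infty\le1/4$ for all $i,j\in I$. Fix $i\in I$. Then $v^i_j\ge v^j_j-1/4=3/4$ for all $j\in I$. So $z=4\cdot\mathbf 1_I/(3N_0)\in Z$ satisfies $v^i\cdot z\ge1=v^i_i$, a contradiction. ∎

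**Lemma 4.** *Fix an integer $L\ge1$. From a 3-CNF formula $\psi$ in $n$ variables we can compute in polynomial time a cone $D$ given by homogeneous linear inequalities, a linear map $\pi$ from its ambient space to $\mathbb R^{n+1}$, a polynomially bounded integer $g\ge1$, and a set of marked coordinates that are nonnegative on $D$, such that:*

*(a) for every satisfying assignment $x$ there is $y\in D$ with $\pi(y)=(1,x)$ and exactly $g$ nonzero marked coordinates;*

*(b) if $y\in D$ has at most $Lg$ nonzero marked coordinates, then $\pi(y)$ is a nonnegative combination of vectors $(1,x)$ with $x$ satisfying $\psi$.*

*Proof.* Call a symmetric matrix $Y$ with indices $0,\dots,n$ *admissible* if $0\le Y_{ij}\le Y_{00}$ and $Y_{ii}=Y_{0i}$ for all $i,j$, and if for every clause
$$\sum_{x_i\text{ in the clause}}Y_{0i}\ +\sum_{\neg x_i\text{ in the clause}}(Y_{00}-Y_{0i})\ \ge\ Y_{00}.$$
An admissible matrix is nonzero exactly when $Y_{00}>0$. The admissible matrices of rank one are the positive multiples of $(1,x)(1,x)^{\top}$, where $x\in\{0,1\}^n$ satisfies $\psi$. Call nonnegative combinations of these matrices, including zero, *genuine*.

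Choose a prime $p$ with $2n\le p\le4n$. For $a\in\{0,\dots,p-1\}$, let $s_a$ be the vector $(1,a,\dots,a^{n-1})$ with its entries reduced modulo $p$. Any $n$ of these vectors are linearly independent over $\mathbb R$, since their determinant is nonzero modulo $p$.

Build a tree of height $2L$ in which each inner node has one child for each pair of integers $(a,v)$ with $0\le a<p$ and $0\le v\le np$. A point of $D$ assigns an admissible matrix to each node. The matrix $Y$ of an inner node and the matrices $Y^{a,v}$ of its children must satisfy
$$\sum_v Y^{a,v}=Y\quad\text{for all }a,\qquad Y^{a,v}\begin{pmatrix}-v\\ s_a\end{pmatrix}=0\quad\text{for all }a,v.$$
Let $\pi$ be row $0$ of the root matrix. Mark the entry $Y_{00}$ of each leaf, and put $g=p^{2L}$.

(a) Place $(1,x)(1,x)^\top$ at the root and, recursively, at the children $(a,s_a\cdot x)$. Set all other matrices to zero.

(b) A nonzero inner node has a nonzero child for each $a$. So a nonzero node of height $h$ has at least $p^h$ nonzero leaves in its subtree. We claim that a node that is not genuine has at least $(1+h/2)p^h$. This is clear for $h=0$.

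Let $h\ge1$ and suppose that $Y$ is not genuine. Then for each $a$ some child $Y^{a,v}$ is not genuine. If it is the only nonzero child for this $a$, then it equals $Y$, and $(-v,s_a)\in\ker Y$. Since $Y$ has rank at least two, this happens for at most $n-1$ values of $a$. So at least $p/2$ values of $a$ have a second nonzero child. By induction, the number of nonzero leaves is at least
$$p\Big(1+\frac{h-1}2\Big)p^{h-1}+\frac p2\,p^{h-1}=\Big(1+\frac h2\Big)p^h.$$
At the root this bound is $(L+1)g>Lg$. So the root matrix is genuine, which proves (b). ∎

A projection could act on the auxiliary variables of Lemma 4. The next lemma prevents this by replicating them.

A *system* consists of rational linear forms $\ell_1,\dots,\ell_R$ in *visible* variables $u\in\mathbb R^N$ and *hidden* variables $y$, together with a nonzero rational linear form $\nu(y)$. The forms may repeat. For a subspace $G\subseteq\mathbb R^N$, let $\operatorname{cost}(G)$ be the fewest inequalities $\ell_j(u,y)\ge0$ violated by any $(u,y)$ with $u\perp G$ and $\nu(y)=1$.

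**Lemma 5.** *From a system and a positive integer $r$ given in unary, we can compute in polynomial time an input $P$ such that:*

*(a) $M_k\ge r\operatorname{cost}(G)$ for every $G$ spanned by $k$ vectors of $\{-k,1\}^N$;*

*(b) $M_K\le r\max_{\dim G\le K}\operatorname{cost}(G)+2KR$.*

*Proof.* For $G$ as in (a) and $J\subseteq\{1,\dots,R\}$, consider the linear program
$$\min\{\theta\ge0 : \ell_j(u,y)+\theta\ge0\text{ for }j\in J,\ u\perp G,\ \nu(y)=1\}.$$
It is feasible and has polynomial size, so its optimum has polynomial bit size. We can therefore compute $\eta>0$ of polynomial bit size that is smaller than every positive optimum of these programs.

We work in the space of vectors $v=(u,y^1,\dots,y^r)$ and identify a linear form in $v$ with its coefficient vector. For each copy $a\in\{1,\dots,r\}$, the class $P^+$ contains the $R$ forms $\ell_j(u,y^a)+\eta\,\nu(y^a)$ and $R$ repetitions of $\nu(y^a)$. The class $P^-$ consists of $2Rr$ points at the origin.

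A classifier $(v,b)$ with $b\ge0$ misclassifies all of $P^-$, and $|P^-|=|P^+|$. So for a given $v$ it is optimal to take $b$ slightly below zero. The misclassified points are then the forms in $P^+$ that are not positive at $v$.

(a) Project along $G\times\{0\}$, so that $u\perp G$, and fix a copy $a$. If $\nu(y^a)\le0$, this copy contributes at least $R\ge\operatorname{cost}(G)$ misclassifications. Otherwise scale $(u,y^a)$ so that $\nu(y^a)=1$, and let $J=\{j:\ell_j(u,y^a)+\eta>0\}$. The program for $J$ has optimum at most $\eta$, and hence optimum $0$. So $\operatorname{cost}(G)\le R-|J|$, which is the contribution of this copy. Summing over the copies proves (a).

(b) Let $\dim F\le K$. Write the condition $v\perp F$ as $Au+\sum_a A_ay^a=0$, where all matrices have $K$ rows. Let $V\subseteq\mathbb R^K$ be the sum of the images of the matrices $A_a$. Reserve at most $K$ copies whose images already span $V$.

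The set $\{u:Au\in V\}$ equals $G^\perp$ for some $G$ with $\dim G\le K$. Take $(u,y)$ attaining $\operatorname{cost}(G)$, and set $y^a=y$ in all unreserved copies. Since $Au\in V$, we can choose the reserved copies so that $v\perp F$. Each unreserved copy contributes at most $\operatorname{cost}(G)$ misclassifications, and each reserved copy at most $2R$. ∎

We now combine the three constructions.

**Theorem 3.** *Fix $1\le k\le K$ and $0<\varepsilon<1$. Given a rational input $P$ and a positive integer $t$, it is $\Sigma_2^p$-hard to distinguish $M_k\ge(k+1)t$ from $M_K\le(1+\varepsilon)t$.*

*Proof.* Put $B=\lceil2(K+1)/\varepsilon\rceil$ and $L=(k+1)B$. Apply Lemma 3 to $\Phi$ and Lemma 4 to the resulting $\psi$. We build a system with visible variables $u\in\mathbb R^N$. Its hidden variables are $\lambda\in\mathbb R^N$ and a vector $y$ in the ambient space of $D$. Write $\pi(y)=(\nu,x)$, which defines the form $\nu$. The system has three groups of inequalities.

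1. The constraints $y\in D$, $\lambda\ge0$, $\sum_i\lambda_i=\nu$ and $u=\lambda-Tx$. Each equation is written as two inequalities, and each inequality is repeated $Lg$ times.
2. For each $i$, the inequality $\lambda_i\le0$, repeated $Bg$ times.
3. For each marked coordinate of $y$, one inequality stating that it is at most $0$.

Suppose that $\Phi$ is true. Take the coloring of Lemma 3(a) and let $G=\operatorname{span}(w^1,\dots,w^k)$, which also contains $w^0$. Consider an assignment with $\nu=1$ that violates fewer than $Lg=(k+1)Bg$ inequalities. Then the whole first group holds, at most $k$ entries of $\lambda$ are nonzero, and fewer than $Lg$ marked coordinates are nonzero.

By Lemma 4(b) we have $Tx\in\operatorname{conv}Z$. Some color $c$ does not occur on the support of $\lambda$, so $w^c\cdot\lambda=1$. Hence
$$w^c\cdot u=1-w^c\cdot Tx>0,$$
and $u$ is not orthogonal to $G$. This shows that $\operatorname{cost}(G)\ge(k+1)Bg$.

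Suppose that $\Phi$ is false, and let $\dim G\le K$. Take $i$ and $z$ from Lemma 3(b). Set $\lambda=e_i$ and $u=e_i-z$. Let $y$ be the convex combination, corresponding to $z$, of at most $K+1$ vectors from Lemma 4(a). Then $\nu=1$, $u\perp G$, and the first group holds. Hence
$$\operatorname{cost}(G)\le Bg+(K+1)g\le(1+\varepsilon/2)Bg.$$

Finally, apply Lemma 5 with $r=\lceil4KR/\varepsilon\rceil$, where $R$ is the number of inequalities, and put $t=rBg$. If $\Phi$ is true, then $M_k\ge(k+1)t$. If $\Phi$ is false, then $M_K\le(1+\varepsilon/2)t+2KR\le(1+\varepsilon)t$. ∎

**Corollary 2.** *Fix $1\le k\le K$ and $1\le\rho<k+1$. Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with an NP oracle always returns at most $K$ rational vectors whose span $F$ satisfies $M(F)\ge M_k/\rho$.*

*Proof.* Choose $0<\varepsilon<1$ with $(1+\varepsilon)\rho<k+1$. Run the algorithm on an instance of Theorem 3 and compute $M(F)$ with the oracle. The value exceeds $(1+\varepsilon)t$ exactly in the first case of the theorem. ∎

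CPP attains $\rho=k+1$ with one projection, for all $k$ at once. Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, the optimal approximation factor for these algorithms is therefore exactly $k+1$.
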